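\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}

\title{Neural ring homomorphisms and standard forms of neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural code records which neurons of a population are active together, and its neural ring is the ring of binary functions on the code. Curto and Youngs proved that the code maps of neural ring homomorphisms are exactly the compositions of five types of elementary maps, and that the first three types account for the neural ring isomorphisms. We give a short, self-contained proof of both statements. Once the source and the image are put in a standard form, the code map of a neural ring homomorphism simply selects distinct neurons. This gives the factorization, and comparing the numbers of neurons gives the statement about isomorphisms. As an application, we determine the least number of neuron projections needed to factor such a code map into elementary maps.
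\end{abstract}

\tableofcontents

\section{Introduction}

One way to study how the brain represents its surroundings is to record which neurons are active at the same time. For $n$ neurons, the result is a set of binary words $\C\subset\{0,1\}^n$, called a {\it neural code}. When each neuron responds to its own region of a stimulus space, as place cells do \cite{OD}, the code describes how these regions overlap.

Curto, Itskov, Veliz-Cuba, and Youngs \cite{CIVY} attached to each code a {\it neural ring}, with one variable for each neuron. To compare different codes, Curto and Youngs \cite{CY} studied {\it neural ring homomorphisms}, which send each variable to a variable or a constant (see also \cite[Chapter 7]{Youngs}). Their main theorem \cite[Theorem 3.4]{CY} says that the associated maps of codes are built from five elementary operations: permuting neurons, adding or deleting a trivial neuron, adding or deleting a duplicate neuron, projecting away an arbitrary neuron, and including one code in another. The isomorphisms are built from the first three. They used this to show that surjective maps of this kind preserve convexity, for codes containing the all-zeros word.

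The proof in \cite{CY} encodes a code map $q$ by a {\it key vector}, and then constructs a chain of intermediate codes that carries out
$$c\ \longmapsto\ (c,q(c))\ \longmapsto\ (q(c),c)\ \longmapsto\ q(c)$$
one neuron at a time. Every original neuron is deleted along the way, even if $q$ is the identity. The isomorphism statement therefore needs a second argument. One must determine which projections are isomorphisms, and know that each deletion in the chain is one of them. Christensen and Kulosman \cite[Theorem 3.12]{CK} use the same chain to factor the more general monomial maps, and Gupta and Suhith \cite{GS} review the key vector approach. This suggests the following.\\

\noindent{\bf Questions.} Can a single argument give both halves of the theorem? How many projections does a given map really need?\\

In this article we answer both questions by simplifying the codes before looking at the map. The first three operations are reversible, and they bring any code to a {\it standard} form, in which both constants occur as neurons and no neuron is repeated. Between standard codes, a surjective map coming from a neural ring homomorphism can only select $m$ distinct neurons out of $n$. It is thus a permutation followed by $n-m$ projections, and for an isomorphism $n=m$ by symmetry. This proves the full theorem (Theorem~\ref{thm:main}) without key vectors, without the chain above, and without examining individual projections. The resulting factorization also uses as few projections as possible (Theorem~\ref{thm:count}).

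The idea of removing redundant neurons until isomorphisms become permutations is due to Jeffs \cite[Theorem 1.4 and Corollary 3.8]{Jeffs}, who proved such a result for his wider class of morphisms using irreducible trunks; see also \cite[Remark 2.6]{GKS}. His reduction deletes neurons that are products of other neurons, which need not give a neural ring isomorphism (Example~\ref{ex:bijection}). We adapt the idea to the setting of \cite{CY}, and apply it to surjections as well as isomorphisms. Listing $0$ and $1$ alongside the variables is a familiar device from the description of Cartesian cubes by bipointed sets \cite{Awodey}. Our proofs do not rely on any of these results.

The paper is arranged as follows. Section~\ref{sec:pullback} recalls neural rings and the correspondence between code maps and ring homomorphisms. In Section~\ref{sec:nrh} we state Theorem~\ref{thm:main}, and in Section~\ref{sec:proof} we prove it. Section~\ref{sec:count} contains the application to counting projections.

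\section{Neural rings and pullbacks}\label{sec:pullback}

We begin with the basic definitions from \cite{CIVY, CY}. Ring homomorphisms are assumed to preserve $1$.

\begin{definition}
A {\it neural code} on $n$ neurons is a subset $\C\subset\{0,1\}^n$, and a {\it code map} is a function between two codes. The {\it neural ring} of $\C$ is $R_\C=\F_2[y_1,\ldots,y_n]/I_\C$, where $I_\C$ is the ideal of polynomials that vanish on $\C$.
\end{definition}

Throughout, $\C$ has $n$ neurons with variables $y_1,\ldots,y_n$, and $\D$ has $m$ neurons with variables $x_1,\ldots,x_m$. For a binary word $v$, the polynomial $\rho_v=\prod_{v_i=1}y_i\prod_{v_i=0}(1-y_i)$ equals $1$ at $v$ and $0$ at every other word of the same length. Hence $R_\C$ is the ring of all functions $\C\to\F_2$, and $y_i$ is the function $c\mapsto c_i$.

A code map $q:\C\to\D$ has a {\it pullback} $q^*:R_\D\to R_\C$, the ring homomorphism $f\mapsto f\circ q$. We call the functions $q^*(x_j):c\mapsto q(c)_j$ the {\it coordinates} of $q$.

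\begin{proposition}\label{prop:pullback}
Every ring homomorphism $\phi:R_\D\to R_\C$ is the pullback of exactly one code map $q_\phi:\C\to\D$, namely
$$q_\phi(c)=\big(\phi(x_1)(c),\ldots,\phi(x_m)(c)\big).$$
The map $\phi$ is invertible if and only if $q_\phi$ is, and then $q_{\phi^{-1}}=q_\phi^{-1}$.
\end{proposition}

\subsection{Proof of the pullback correspondence}

Proposition~\ref{prop:pullback} is standard \cite{CLO}, and corresponds to \cite[Propositions 2.2 and 2.3]{CY}. We include the usual argument for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:pullback}]
A code map with pullback $\phi$ has coordinates $\phi(x_j)$, so the formula gives the only candidate. Fix $c\in\C$, and let $v\in\{0,1\}^m$ be the word it defines. Then $\phi(f)(c)=f(v)$ for every polynomial $f$, because both sides are ring homomorphisms in $f$ that agree on the variables. If $v\notin\D$, then $\rho_v\in I_\D$, and taking $f=\rho_v$ gives $0=1$. So $v\in\D$, and the same identity says that $\phi=q_\phi^*$.

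Finally, $(p\circ q)^*=q^*\circ p^*$ and $\mathrm{id}^*=\mathrm{id}$. By uniqueness, two code maps are mutually inverse exactly when their pullbacks are.
\end{proof}

\section{Neural ring homomorphisms and elementary maps}\label{sec:nrh}

The homomorphisms of interest are those that respect the set
$$N(\C)=\{0,1,y_1,\ldots,y_n\}\subset R_\C.$$
This is a set of functions, so the list may contain repetitions. Neuron $i$ is {\it trivial} if $y_i\in\{0,1\}$, and it is a {\it duplicate} if $y_i=y_k$ for some $k\neq i$.

\begin{definition}[{\cite[Definition 3.1]{CY}}]
A ring homomorphism $\phi:R_\D\to R_\C$ is a {\it neural ring homomorphism} if every $\phi(x_j)$ lies in $N(\C)$. It is a {\it neural ring isomorphism} if, in addition, it has an inverse that is a neural ring homomorphism.
\end{definition}

Call a code map $q:\C\to\D$ {\it neural} if its coordinates lie in $N(\C)$, and call it an {\it equivalence} if it is neural and has a neural inverse. By Proposition~\ref{prop:pullback}, $\phi$ is a neural ring homomorphism exactly when $q_\phi$ is neural, and a neural ring isomorphism exactly when $q_\phi$ is an equivalence.

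\begin{example}\label{ex:bijection}
Let $\C=\{000,100,010,111\}$ and $\D=\{00,10,01,11\}$. Deleting the third neuron is a neural bijection $\C\to\D$. The third coordinate of its inverse is $x_1x_2\notin N(\D)$, so it is not an equivalence, although it is an isomorphism in the sense of \cite{Jeffs}.
\end{example}

\begin{lemma}\label{lem:compose}
Neural maps are closed under composition, and so are equivalences.
\end{lemma}

\begin{proof}
If $p$ is neural, each coordinate of $p\circ q$ is a constant or a coordinate of $q$. For equivalences, apply this to the inverses as well.
\end{proof}

We can now state the theorem. In (1)--(4) below, the target of the map is its image. A neuron may be added or deleted in any position; allowing only the last position gives the same compositions, since permutations are available.

\begin{theorem}[{Curto and Youngs \cite[Theorem 3.4]{CY}}]\label{thm:main}
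Consider the following {\it elementary} code maps:
\begin{enumerate}
\item permuting the neurons;
\item adding or deleting a trivial neuron;
\item adding or deleting a duplicate neuron;
\item projection, that is, deleting any one neuron;
\item including a code in another code on the same neurons.
\end{enumerate}
Let $\phi:R_\D\to R_\C$ be a ring homomorphism. Then $\phi$ is a neural ring homomorphism if and only if $q_\phi$ is a composition of maps of types (1)--(5), and $\phi$ is a neural ring isomorphism if and only if $q_\phi$ is a composition of maps of types (1)--(3).
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{definition}
A code is {\it standard} if its variables are pairwise distinct functions and include the constants $0$ and $1$.
\end{definition}

Any code $\C$ can be made standard by maps of types (2) and (3): add an always-off neuron and an always-on neuron, then delete duplicates one at a time until none remain. The result has one neuron for each element of $N(\C)$.

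\begin{lemma}\label{lem:select}
Let $q:\C\to\D$ be a surjective neural map between standard codes on $n$ and $m$ neurons. Then $m\le n$, and $q$ is a permutation followed by $n-m$ projections.
\end{lemma}

\begin{proof}
Since $N(\C)=\{y_1,\ldots,y_n\}$, we have $q(c)=(c_{i_1},\ldots,c_{i_m})$ for some fixed indices $i_1,\ldots,i_m$. These are distinct, because $q(\C)=\D$ has no duplicate neurons. So $q$ moves neurons $i_1,\ldots,i_m$ to the front and deletes the other $n-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each elementary map is neural, since its coordinates are variables or constants. Each map of type (1)--(3) has an inverse of the same type, so it is an equivalence. Lemma~\ref{lem:compose} now gives both ``if'' statements.

Conversely, let $q=q_\phi$ be neural. It is a neural surjection onto $q(\C)$ followed by an inclusion, so we may assume that $q$ is surjective (an equivalence already is). Make both codes standard by compositions $s:\C\to\C'$ and $t:\D\to\D'$ of maps of types (2) and (3). Then
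$$q=t^{-1}\circ q'\circ s,\qquad\text{where}\quad q'=t\circ q\circ s^{-1}:\C'\to\D'$$
is a surjective neural map between standard codes, say on $n'$ and $m'$ neurons. By Lemma~\ref{lem:select}, $q'$ is a permutation followed by $n'-m'$ projections, so $q$ is a composition of elementary maps.

If $q$ is an equivalence, then so is $q'$, and Lemma~\ref{lem:select} applied to its inverse gives $n'\le m'$. Hence no projections occur, and $q$ is a composition of maps of types (1)--(3).
\end{proof}

\section{Neural ring homomorphisms and projections}\label{sec:count}

Among the elementary maps, only projections can discard a nonconstant neuron without leaving a copy behind. The factorization above uses as few of them as possible. In this count, deleting a trivial or duplicate neuron is regarded as a map of type (2) or (3).

\begin{theorem}\label{thm:count}
Let $q:\C\to\D$ be the code map of a neural ring homomorphism. The least number of projections in a factorization of $q$ into elementary maps is $|N(\C)|-|N(q(\C))|$.
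\end{theorem}

\begin{corollary}\label{cor:count}
Let $\phi:R_\D\to R_\C$ be a neural ring homomorphism such that $q_\phi$ is surjective. Then $\phi$ is a neural ring isomorphism if and only if $|N(\C)|=|N(\D)|$.
\end{corollary}

\begin{example}
The bijection in Example~\ref{ex:bijection} has $|N(\C)|=5$ and $|N(\D)|=4$. It therefore needs exactly one projection, even though it identifies no codewords.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:count} and Corollary~\ref{cor:count}]
In the proof of Theorem~\ref{thm:main} we have $n'=|N(\C)|$ and $m'=|N(q(\C))|$, so the stated number of projections is attained. For surjective $q$, that proof uses only maps of types (1)--(3) when $n'=m'$, and it shows that $n'=m'$ when $q$ is an equivalence. This gives the corollary.

For the lower bound, let $q=e_r\circ\cdots\circ e_1$ be any factorization into elementary maps. Let $S_k\subset R_\C$ consist of $0$, $1$, and the coordinates of $e_k\circ\cdots\circ e_1$, so that $S_0=N(\C)$. If $e_k$ has type (1), (2), (3), or (5), then $S_k=S_{k-1}$. If $e_k$ is a projection, then $S_k$ is $S_{k-1}$ with at most one element removed. Finally, $|S_r|=|N(q(\C))|$, since two functions on $q(\C)$ are equal exactly when their compositions with $q$ are. So at least $|N(\C)|-|N(q(\C))|$ of the maps $e_k$ are projections.
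\end{proof}

\end{document}
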